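# A CONVERSE OF MINTY'S THEOREM: LIPSCHITZIAN PARAMETRIZATION OF NORMAL CONES CHARACTERIZES HILBERT SPACE UP TO ISOMORPHISM

Claude

*Autonomous unpublished manuscript*

In a Hilbert space, the Minty map gives a bi-Lipschitz parametrization of the graph of the normal cone to any closed convex set, and so converts generalized equations into equations. We prove that a real Banach space in which all such graphs have Lipschitzian parametrizations is isomorphic to a Hilbert space. It suffices to consider cones. The parametrization may be local, it may be defined on a convex subset of an arbitrary normed space, and it need only have a Lipschitzian right inverse. In infinite-dimensional $L^p$, $1<p<\infty$, we allow both maps to be Hölder continuous, and show that the largest product of their exponents attainable for all closed convex sets is $\min\{p-1,\,1/(p-1)\}$.

As an application, in each Banach space not isomorphic to a Hilbert space we find a closed convex cone with the following property. No Lipschitzian system containing its complementarity condition has locally unique, Lipschitzian solutions under right-hand-side perturbations, near a point at which both complementary variables vanish.

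*Key words.* Minty map, normal cone, generalized equation, Lipschitzian manifold, Rademacher type, Hölder continuity.

**1. Introduction.** This paper determines the Banach spaces in which every normal cone operator can be parametrized by a Lipschitzian change of variables. For a nonempty closed convex subset $C$ of a real Banach space $X$, write

$$\Gamma_C=\{(x,x^*)\in C\times X^* \mid \langle x^*,c-x\rangle\le 0 \text{ for each } c\in C\}$$

for the graph of the normal cone $N_C$. When $X$ is a Hilbert space, Minty's theorem [13] shows that $w\mapsto(\Pi_C(w),\,w-\Pi_C(w))$, with $\Pi_C$ the nearest-point map, is a bi-Lipschitz homeomorphism of $X$ onto $\Gamma_C$.

Robinson [15, §4] composed a generalized equation with this map in order to apply his implicit-function theorem for nonsmooth functions. That theorem [15, Theorem 3.2] holds in every Banach space, as does his earlier theorem on strongly regular generalized equations [14]. The passage from one to the other, however, is made only in Hilbert space. His composition rule [15, Proposition 2.5] accepts any Lipschitzian map on any normed space, so one might hope to remove the restriction by finding a substitute for the Minty map.

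We show that no substitute serves for all closed convex cones unless $X$ is isomorphic to a Hilbert space (Theorem 3.5). The proof is quantitative: the best distortion lies between constant multiples of $d_X^{1/4}$ and $d_X$, where $d_X$ is the Banach–Mazur distance from $X$ to a Hilbert space. It also gives the exact loss of Hölder regularity in infinite-dimensional $L^p$ (Theorem 3.6). These results all come from two cones, obtained from one explicit cone in $\mathbf R^4$ and its polar.

Several lines of earlier work bear on the question. Rockafellar [17] used Minty's theorem to treat maximal monotone graphs in finite dimensions as Lipschitzian manifolds. In reflexive spaces the duality map can take the place of the identity [16], and continuity estimates for the resulting operators follow from work of Xu and Roach [19] and Alber [1]. Our upper bounds are estimates of this familiar kind. Our contribution is the lower bound, which applies to every parametrization.

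Meshkov [12] showed that smooth bump functions of class $C^2$ on both $X$ and $X^*$ force $X$ to be isomorphic to a Hilbert space. Recently, Borchard and Wachsmuth [3] reached the same conclusion from the existence of a strongly monotone Lipschitzian operator from $X$ to $X^*$. This excludes the most direct imitation of Minty's construction.

Theorems of Lindenstrauss [10] and of Lindenstrauss and Tzafriri [11] imply that a reflexive space is isomorphic to a Hilbert space if all of its closed subspaces are Lipschitzian retracts. This excludes a Lipschitzian replacement for $\Pi_C$. It places no restriction on parametrizations, since for a closed subspace $M$ the graph $\Gamma_M=M\times M^\perp$ is itself a Banach space.

One can also compare the flat pieces of the graphs. If a cone and its polar have interior points, then its graph contains open pieces of both $X$ and $X^*$. In infinite-dimensional $L^p$, $1<p<\infty$, $p\ne2$, this already prevents the graph from being a Lipschitzian manifold. But it says nothing about $\ell^3\oplus\ell^{3/2}$, or about parametrizations with redundant variables. Similarly, if $X$ is separable and reflexive and each $\Gamma_M$ is bi-Lipschitz equivalent to $X$, then by Heinrich and Mankiewicz [6] each subspace of $X$ is isomorphic to a complemented one. Johnson and Szankowski [7] showed that the latter property does not characterize Hilbert space. Our obstruction uses the curved part of the graph, and to our knowledge it is new.

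Three sections follow. In §2 we define parametrizations and give a criterion for Rademacher type. In §3 we construct the cones and prove the main theorems. In §4 we apply them to generalized equations, and treat the second-order cone as a special case.

**2. Parametrizations and type.** This section sets up the two tools used in the lower bound. All spaces are real. Products of normed spaces, including $\mathbf R^3$, carry the maximum norm.

DEFINITION 2.1. Let $\Gamma$ be a subset of a normed space, let $V\subset\Gamma$, and let $\alpha,\beta\in(0,1]$. An *$(\alpha,\beta)$-parametrization of $\Gamma$ over $V$* consists of a convex subset $U$ of some normed space, an $\alpha$-Hölder map $g\colon U\to\Gamma$, and a $\beta$-Hölder map $k\colon V\to U$, such that

$$g(k(v))=v\quad\text{for each } v\in V.$$

Its *order* is $\alpha\beta$. It is a parametrization *near* a point if $V$ is a neighborhood of that point in $\Gamma$. If $\alpha=\beta=1$ we call it *Lipschitzian*, and its *distortion* is the product of the Lipschitz constants of $g$ and $k$.

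We say that $\Gamma$ is a *Lipschitzian manifold* near a point if an open neighborhood of that point in $\Gamma$ is bi-Lipschitz homeomorphic to an open subset of a normed space. Restricting such a homeomorphism to a ball gives a Lipschitzian parametrization near the point. Definition 2.1 asks for less, since $g$ need not be one-to-one.

We shall use a parametrization only to join pairs of points by paths. The following is a Hölder version of the equiconnecting maps of topology [4].

PROPOSITION 2.2. *Suppose $\Gamma$ has an $(\alpha,\beta)$-parametrization over $V$, of order $\gamma$. Then there are a constant $L$ and a map $H\colon V\times V\times[0,1]\to\Gamma$ such that $H(v,w,0)=v$, $H(v,w,1)=w$, and*

$$\|H(v,w,\lambda)-H(v',w',\lambda)\|\le L\max\{\|v-v'\|,\|w-w'\|\}^\gamma, \tag{2.1}$$

$$\|H(v,w,\lambda)-H(v,w,\lambda')\|\le L\,|\lambda-\lambda'|^\alpha\,\|v-w\|^\gamma. \tag{2.2}$$

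*In the Lipschitzian case $L$ can be taken to be the distortion.*

PROOF. Put $H(v,w,\lambda)=g((1-\lambda)k(v)+\lambda k(w))$. If $A$ and $B$ are Hölder constants for $g$ and $k$, both inequalities hold with $L=AB^\alpha$. ■

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs. A Banach space $E$ has *type* $m\in(1,2]$ if there is a constant $T$ such that

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^m\le T^m\sum_i\|x_i\|^m$$

for all finite sequences in $E$. The least such $T$ is written $T_m(E)$. Kwapień's theorem [9], [2, §7.4] states that a space of type 2 and cotype 2 is isomorphic to a Hilbert space, with $d_E$ at most the product of the two constants. The cotype 2 constant of $E$ is at most $T_2(E^*)$, so

$$d_E\le T_2(E)\,T_2(E^*). \tag{2.3}$$

Here $d_E=\infty$ means that $E$ is not isomorphic to a Hilbert space.

From now on $(E,E')$ denotes either $(Y,Y^*)$ or $(Y^*,Y)$, where $Y$ is a nonzero Banach space, and $\langle y,x\rangle$ denotes the pairing of $y\in E'$ with $x\in E$. The next proposition adapts the standard proof that smoothness of a norm implies type. The map $b$ need not be monotone or a derivative.

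PROPOSITION 2.3. *Let $\gamma\in(0,1]$, and let $b$ map the unit sphere of $E$ into $E'$. Suppose that for all unit vectors $x$ and $x'$,*

$$\langle b(x),x\rangle\ge1,\qquad \|b(x)-b(x')\|\le M\|x-x'\|^\gamma .$$

*Then $E$ has type $1+\gamma$, and $T_{1+\gamma}(E)^{1+\gamma}\le3M$.*

PROOF. Replacing $b(x)$ by $[b(x)-b(-x)]/2$ preserves the hypotheses and ensures that $\|b(x)\|\le M$. Put $B(x)=\|x\|^\gamma b(x/\|x\|)$ and $B(0)=0$, so that $\langle B(x),x\rangle\ge\|x\|^{1+\gamma}$. If $0<\|x'\|\le\|x\|$, then

$$\|B(x)-B(x')\|\le M\big(\|x\|^\gamma-\|x'\|^\gamma\big)+M\|x'\|^\gamma\Big(\frac{2\|x-x'\|}{\|x\|}\Big)^\gamma\le3M\|x-x'\|^\gamma .$$

The final bound also holds when $x'=0$.

Let $\xi=\sum_i\varepsilon_ix_i$. Since $\xi-\varepsilon_ix_i$ is independent of $\varepsilon_i$,

$$\mathbb E\|\xi\|^{1+\gamma}\le\mathbb E\langle B(\xi),\xi\rangle=\sum_i\mathbb E\langle B(\xi)-B(\xi-\varepsilon_ix_i),\varepsilon_ix_i\rangle\le3M\sum_i\|x_i\|^{1+\gamma}.\qquad■$$

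**3. Lower bounds and characterization results.** We shall construct a graph that contains pairs of copies of the unit sphere of $E$, arbitrarily close together, on which the $E'$-component is zero. Along any short path from the point $x$ of one copy to the point $x$ of the other, that component must become nonzero and pair positively with $x$. Averaging it along the paths of Proposition 2.2 will give the map required by Proposition 2.3.

We begin in finite dimensions. Define

$$u(t)=\tfrac16\,t\sin(\log|t|),\quad u(0)=0,\qquad f(r,t)=t^2+u(t)^2r^2,$$

and

$$D=\{s(r,t,h,1)\mid s\ge0,\ |r|\le2,\ |t|\le2,\ f(r,t)\le h\le5\}\subset\mathbf R^4 .$$

The flat pieces of the boundary of $D$ at the zeros of $u$ accumulate, as in the examples of Kruskal [8] and Shapiro [18] on nondifferentiable projectors. We write points of $\mathbf R^4$ as $(r,z)$ and normal vectors as $(\rho,\zeta)$, with $z,\zeta\in\mathbf R^3$. Put

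$$\bar z(t)=(t,t^2,1),\qquad \bar\zeta(t)=(2t,-1,-t^2).$$

Recall that if $K$ is a closed convex cone with polar $K^\circ$, then $\Gamma_K$ consists of the pairs in $K\times K^\circ$ whose pairing is zero.

LEMMA 3.1. *The set $D$ is a closed convex cone, invariant under $r\mapsto-r$. Further:*

(a) *If $0\le t\le1$ and $u(t)=0$, then $((1,\bar z(t)),(0,\bar\zeta(t)))\in\Gamma_D$.*

(b) *If $((r,z),(\rho,\zeta))\in\Gamma_D$, and each of $|r-1|$, $\|z-\bar z(0)\|$, and $\|\zeta-\bar\zeta(0)\|$ is at most $1/4$, then $\rho\ge\frac12u(z_1/z_3)^2$.*

PROOF. For $t\ne0$ we have $(u')^2\le1/18$ and $|uu''|\le1/18$. Hence, for $|r|\le2$ and $t\neq0$,

$$f_{rr}=2u^2\ge0,\qquad f_{tt}=2+2r^2\big((u')^2+uu''\big)>0,$$

$$f_{rr}f_{tt}-f_{rt}^2=4u^2\big[1+r^2\big(uu''-3(u')^2\big)\big]\ge\tfrac49u^2\ge0 .$$

The function $f$ is of class $C^1$ on $\mathbf R^2$ and vanishes on the line $t=0$. A segment not contained in that line meets it at most once, so $f$ is convex on the strip $|r|\le2$. Thus $D$ is generated by a compact convex subset of the hyperplane $z_3=1$, and is a closed convex cone. Its symmetry is clear.

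For (a), we have $f(1,t)=t^2$, so $(1,\bar z(t))\in D$. At any generator $(r,t',h,1)$ of $D$, the functional $(0,\bar\zeta(t))$ takes the value $2tt'-h-t^2\le-(t-t')^2\le0$. At $(1,\bar z(t))$ it is zero.

For (b), the hypotheses give $3/5\le r/z_3\le5/3$ and $|z_1|/z_3,\ |z_2|/z_3\le1/3$. Near $(r,z)$ the cone $D$ is therefore described by the single inequality

$$\phi(r,z):=z_3f(r/z_3,\,z_1/z_3)-z_2\le0 .$$

Here $\phi$ is of class $C^1$ and $\partial\phi/\partial z_2=-1$. It follows that $(\rho,\zeta)=\tau\nabla\phi(r,z)$, with $\tau=-\zeta_2\ge3/4$. In particular,

$$\rho=2\tau\,(r/z_3)\,u(z_1/z_3)^2\ge\tfrac9{10}\,u(z_1/z_3)^2.\qquad■$$

Next we replace the scalar $r$ by a norm. In $Y\times\mathbf R^3$ define

$$K_1=\{(x,z)\mid(\|x\|,z)\in D\},\qquad K_2=\{(x,z)\mid(\|x\|,z)\in D^\circ\}. \tag{3.1}$$

Let $\Gamma(E,E')$ be the set of $(x,z,y,\zeta)\in E\times\mathbf R^3\times E'\times\mathbf R^3$ such that

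$$\big((\|x\|,z),(\|y\|,\zeta)\big)\in\Gamma_D\quad\text{and}\quad\langle y,x\rangle=\|x\|\,\|y\|. \tag{3.2}$$

LEMMA 3.2. *The sets $K_1$ and $K_2$ are closed convex cones. We have $\Gamma_{K_1}=\Gamma(Y,Y^*)$, and interchanging the primal and dual variables carries $\Gamma_{K_2}$ onto $\Gamma(Y^*,Y)$.*

PROOF. By symmetry and convexity, if $(r,z)\in D$ and $|r'|\le|r|$ then $(r',z)\in D$. With the triangle inequality, this shows that the closed cone $K_1$ is convex. The supremum of $\langle y,x\rangle$ over $\|x\|=r$ is $r\|y\|$, so $(y,\zeta)\in K_1^\circ$ exactly when $(\|y\|,\zeta)\in D^\circ$. On $K_1\times K_1^\circ$ we thus have

$$\langle y,x\rangle+\zeta\cdot z\le\|x\|\,\|y\|+\zeta\cdot z\le0 .$$

The left side vanishes exactly when both inequalities are equalities, and this is (3.2).

The same argument applies to $D^\circ$, which has the same symmetry. Since $D^{\circ\circ}=D$, the graph $\Gamma_{D^\circ}$ is $\Gamma_D$ with its two variables interchanged. ■

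The following proposition is the main step.

PROPOSITION 3.3. *If $\Gamma(E,E')$ has a parametrization of order $\gamma$ near the origin, then $E$ has type $1+\gamma$. If the parametrization is Lipschitzian with distortion at most $L$, where $L\ge1$, then $T_2(E)\le c_1L^2$ for an absolute constant $c_1$.*

PROOF. The set $\Gamma(E,E')$ is invariant under multiplication by positive scalars. Replacing $g$ by $g/\epsilon$ and $k$ by $k(\epsilon\,\cdot)$ for small $\epsilon>0$, we may assume that $V$ contains all its points of norm at most 1. This changes neither the exponents nor, in the Lipschitzian case, the distortion. Take $H$ and $L\ge1$ as in Proposition 2.2.

Let $t$ be the largest of the numbers $e^{-n\pi}$, $n=0,1,\dots$, for which $L(2t)^\gamma\le1/4$. Then $t\le1/8$ and $u(t)=0$. For each unit vector $x\in E$, the points

$$P(x)=(x,\bar z(0),0,\bar\zeta(0)),\qquad Q(x)=(x,\bar z(t),0,\bar\zeta(t))$$

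belong to $V$ by Lemma 3.1(a), and their distance is $2t$. Write

$$h(x,\lambda)=H(P(x),Q(x),\lambda)=(a,z,y,\zeta),$$

where the four components depend on $(x,\lambda)$. By (2.1) and (2.2),

$$\|h(x,\lambda)-h(x',\lambda)\|\le L\|x-x'\|^\gamma, \tag{3.3}$$

$$\|h(x,\lambda)-h(x,\lambda')\|\le\tfrac14|\lambda-\lambda'|^\alpha . \tag{3.4}$$

In particular, $h(x,\lambda)$ is always within $1/4$ of $P(x)$. Hence $\|a-x\|\le1/4$ and $\|a\|\ge3/4$, and the second condition in (3.2) gives

$$\langle y,x\rangle=\|y\|\,\|a\|+\langle y,x-a\rangle\ge\tfrac12\|y\|. \tag{3.5}$$

The first condition in (3.2) and Lemma 3.1(b) give

$$\|y\|\ge\tfrac12u(\theta)^2,\qquad\text{where }\theta=z_1/z_3. \tag{3.6}$$

Now fix $x$, and regard $\theta$ as a function of $\lambda$. Since $z_3\ge3/4$ and $|z_1|\le1/4$, (3.4) yields

$$|\theta(\lambda)-\theta(\lambda')|\le\big(\tfrac43+\tfrac49\big)\cdot\tfrac14|\lambda-\lambda'|^\alpha\le|\lambda-\lambda'|^\alpha .$$

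As $\theta(0)=0$ and $\theta(1)=t$, the value $t/5$ is attained. Consequently $\theta$ stays in $[t/10,\,3t/10]$ on a subinterval of $[0,1]$ of length at least $(t/10)^{1/\alpha}$. There $\log(\theta/t)\in[-3\pi/4,-\pi/4]$. Since $\log t$ is a multiple of $\pi$, we have $\sin^2(\log\theta)\ge1/2$ on this subinterval, and so $u(\theta)^2\ge t^2/7200$.

Define

$$b(x)=\int_0^1y(x,\lambda)\,d\lambda\in E' .$$

By (3.3), $b$ is $\gamma$-Hölder with constant $L$. By (3.5) the integrand of $\langle b(x),x\rangle$ is nonnegative on all of $[0,1]$. Using (3.5) and (3.6) on the subinterval just found, we obtain

$$\langle b(x),x\rangle\ge\eta:=\frac{t^2}{28800}\Big(\frac t{10}\Big)^{1/\alpha}.$$

The number $\eta$ does not depend on $x$. Proposition 2.3, applied to $b/\eta$, shows that $T_{1+\gamma}(E)^{1+\gamma}\le3L/\eta$.

If $\alpha=\beta=1$, the choice of $t$ gives $t>e^{-\pi}/(8L)$. Then $3L/\eta$ is at most an absolute constant times $L^4$. ■

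To transfer this to a given space $X$ of dimension at least 4, choose an Auerbach basis of a three-dimensional subspace. Extend its coordinate functionals to $X$ with norm 1, and let $Y$ be their common kernel. This identifies $X$ with $Y\times\mathbf R^3$, and $X^*$ with $Y^*\times\mathbf R^3$. The identifications preserve the pairing and change norms by absolute factors only. We thus regard the cones (3.1) as subsets of $X$.

THEOREM 3.4. *Let $X$ be a Banach space of dimension at least 4, and let $\gamma\in(0,1]$.*

(a) *If $\Gamma_{K_1}$ has a parametrization of order $\gamma$ near the origin, then $X$ has type $1+\gamma$.*

(b) *If $\Gamma_{K_2}$ has a parametrization of order $\gamma$ near the origin, then $X^*$ has type $1+\gamma$.*

*For a Lipschitzian parametrization of distortion $L$, the corresponding type 2 constant is at most $c_2L^2$, with $c_2$ absolute.*

PROOF. Lemma 3.2 and Proposition 3.3 give these conclusions for $Y$ and $Y^*$. Here $L\ge1$, because the origin is not isolated in either graph. Adjoining three dimensions preserves type, and changes its constant by at most an absolute factor. ■

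We can now state the converse of Minty's theorem. For each closed convex cone $K\subset X$, take the infimum of the distortions of the Lipschitzian parametrizations of $\Gamma_K$ near the origin, with $\inf\varnothing=\infty$. Let $\mu(X)$ be the supremum of these numbers over $K$.

THEOREM 3.5. *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *For each nonempty closed convex $C\subset X$, there is a bi-Lipschitz homeomorphism of $X$ onto $\Gamma_C$.*

(iii) *For each closed convex cone $K\subset X$, the graph $\Gamma_K$ is a Lipschitzian manifold near the origin.*

(iv) *For each closed convex cone $K\subset X$, the graph $\Gamma_K$ has a Lipschitzian parametrization near the origin.*

*Further, there is an absolute constant $c>0$ such that, whenever $X\ne\{0\}$,*

$$c\,d_X^{1/4}\le\mu(X)\le2d_X. \tag{3.7}$$

PROOF. Minty's theorem, applied in an equivalent Hilbert norm, shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). If (iv) holds and $\dim X\ge4$, then $X$ and $X^*$ have type 2 by Theorem 3.4, and (i) follows from (2.3). The same two results give $d_X\le c_2^2\mu(X)^4$. If $\dim X\le3$ then (i) is automatic, and for $X\neq\{0\}$ we have $d_X\le\sqrt3$ and $\mu(X)\ge1$.

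For the upper bound, let $d>d_X$. Choose a Hilbert norm with $d^{-1/2}|x|\le\|x\|\le d^{1/2}|x|$. The dual norms satisfy the same inequalities. In the Hilbert norm, the Minty map has Lipschitz constant at most 1, and its inverse, which is addition, has constant at most 2. Returning to the original norm multiplies each constant by at most $d^{1/2}$. ■

Normal cone operators are maximal monotone, and Minty's theorem applies to every maximal monotone operator. Hence (ii) may equally be stated for the graphs of all such operators on $X$. The result also has content in finite dimensions. Since $T_2(\ell_1^n)\ge\sqrt n$, Theorem 3.4 shows that $\mu(\ell_1^n)$ and $\mu(\ell_\infty^n)$ are at least a constant times $n^{1/4}$. We do not know the best exponent on the left side of (3.7).

The next theorem shows that the relation between order and type in Theorem 3.4 cannot be improved.

THEOREM 3.6. *Let $X$ be an infinite-dimensional space $L^p$, $1<p<\infty$, and put $\gamma_p=\min\{p-1,\,1/(p-1)\}$.*

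(a) *For each nonempty closed convex $C\subset X$, there is a homeomorphism $g$ of a Banach space onto $\Gamma_C$ such that, on bounded sets, $g$ is $\gamma_p$-Hölder and $g^{-1}$ is Lipschitzian. In particular, $\Gamma_C$ has a parametrization of order $\gamma_p$ near each of its points.*

(b) *Let $K=K_1$ if $p\le2$, and $K=K_2$ if $p>2$. Then $\Gamma_K$ has no parametrization of order greater than $\gamma_p$ near the origin.*

*In infinite-dimensional $L^1$ or $L^\infty$, the graph $\Gamma_{K_1}$ has no parametrization of any positive order near the origin.*

PROOF. Let $q=\max\{p,\,p/(p-1)\}$ and $m=q/(q-1)$, so that $\gamma_p=1/(q-1)=m-1$. Define $j\colon L^q\to L^m$ by $j(a)=|a|^{q-2}a$. The corresponding scalar inequalities and Hölder's inequality give

$$\langle j(a)-j(a'),a-a'\rangle\ge2^{2-q}\|a-a'\|^q,$$

$$\|j(a)-j(a')\|\le(q-1)(\|a\|+\|a'\|)^{q-2}\|a-a'\| .$$

For $(x,x^*)\in\Gamma_C$, write $(a,b)=(x,x^*)$ if $p\ge2$, and $(a,b)=(x^*,x)$ if $p<2$. Put

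$$k(x,x^*)=j(a)+b\in L^m. \tag{3.8}$$

This map is Lipschitzian on bounded sets. To see that it is onto, let $w\in L^m$. If $p\ge2$, minimize $\|x\|^p/p-\langle w,x\rangle$ over $C$. If $p<2$, minimize $\|w-x\|^p/p$ over $C$. A minimizer exists by reflexivity, and in each case the optimality condition supplies $x^*\in N_C(x)$ with $k(x,x^*)=w$.

If $w$ and $w'$ are the images of two points of $\Gamma_C$, the monotonicity of $N_C$ gives

$$2^{2-q}\|a-a'\|^q\le\langle w-w',a-a'\rangle\le\|w-w'\|\,\|a-a'\| .$$

Thus $a$ is a $\gamma_p$-Hölder function of $w$. Since $b=w-j(a)$, the map $k$ is one-to-one, and $g=k^{-1}$ has the properties in (a).

For (b), take $n$ disjointly supported unit vectors in $L^m$. All their signed sums have norm $n^{1/m}$, so $L^m$ has no type greater than $m$. As $L^m$ is $X$ for $p\le2$ and $X^*$ for $p>2$, Theorem 3.4 applies. Finally, infinite-dimensional $L^1$ and $L^\infty$ contain every $\ell_1^n$ isometrically, and so have no type greater than 1. ■

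An upper bound of the same kind holds in other spaces if redundant variables are allowed.

PROPOSITION 3.7. *Suppose that the moduli of convexity of $X$ and $X^*$ are both at least $\kappa\epsilon^q$, where $\kappa>0$ and $q\ge2$. Then each $\Gamma_C$ has a parametrization of order $1/(q-1)$ over each of its bounded subsets.*

PROOF. The duality map $J$, the derivative of $\|\cdot\|^2/2$, is a bijection whose inverse is the duality map of $X^*$. For unit vectors $e,e'$ we have $1+\langle Je,e'\rangle\le\|e+e'\|\le2-2\kappa\|e-e'\|^q$. Hence, for $s,s'\ge0$,

$$\langle J(se)-J(s'e'),se-s'e'\rangle\ge(s-s')^2+4\kappa ss'\|e-e'\|^q .$$

Also $\|se-s'e'\|\le|s-s'|+\min\{s,s'\}\|e-e'\|$. These estimates and their analogues in $X^*$ show that on each bounded set there is $\kappa'>0$ with

$$\langle Jd-Jd',d-d'\rangle\ge\kappa'N^q,\qquad N=\max\{\|d-d'\|,\|Jd-Jd'\|\}.$$

Given $(v,v^*)\in X\times X^*$, let $x$ minimize $\|x-v\|^2/2-\langle v^*,x\rangle$ over $C$. Put $d=x-v$ and $g(v,v^*)=(v+d,\,v^*-Jd)$. By the optimality condition, $g$ maps into $\Gamma_C$ and fixes each point of $\Gamma_C$. Comparison with a fixed point of $C$ shows that $d$ is bounded when $(v,v^*)$ is.

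For two arguments at distance $\delta$ in a given ball, monotonicity of $N_C$ now gives $\kappa'N^q\le\delta^2+2\delta N$. Thus either $N\le\delta$ or $\kappa'N^{q-1}\le3\delta$. So $g$ is $1/(q-1)$-Hölder on balls, and we may take $k$ to be the inclusion. ■

By Theorem 3.4, this order is optimal whenever $X$ or $X^*$ has no type greater than $q/(q-1)$. For a general Banach space we have not determined the optimal order.

**4. Application to generalized equations.** This section shows that the cones of §3 limit the stability of generalized equations, whatever method is used to analyze them. Let $K$ be a closed convex cone in $X$, let $W$ and $Z$ be normed spaces, and let $w_0\in W$. Let $\Psi$ be a Lipschitzian map into $Z$, defined on a neighborhood of $(w_0,0,0)$ in $W\times\Gamma_K$. For $v\in Z$ consider the system

$$\Psi(w,x,x^*)=v,\qquad x^*\in N_K(x). \tag{4.1}$$

With $W=\{0\}$ and $\Psi=F(x)+x^*$, this is the generalized equation $v\in F(x)+N_K(x)$. With

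$$\Psi=\big(\varphi'(w)+G'(w)^*x^*,\ G(w)-x\big),$$

it is the perturbed optimality system for minimizing $\varphi(w)$ subject to $G(w)\in K$. This $\Psi$ is locally Lipschitzian when $\varphi'$ and $G'$ are.

Call (4.1) *$\alpha$-stable*, where $0<\alpha\le1$, if there are a neighborhood $\Omega$ of $(w_0,0,0)$ in $W\times\Gamma_K$ and a ball $U$ about $\Psi(w_0,0,0)$ with the following property: for each $v\in U$ the system has exactly one solution in $\Omega$, and that solution is an $\alpha$-Hölder function of $v$. The theorems of [14] and [15, §4] provide stability of this kind with $\alpha=1$.

THEOREM 4.1. (a) *If $X$ is not isomorphic to a Hilbert space, then for one of the cones $K_1,K_2$ no system* (4.1) *is 1-stable, whatever the spaces $W,Z$ and the Lipschitzian map $\Psi$.*

(b) *If $X$ is an infinite-dimensional $L^p$, $1<p<\infty$, and $K$ is the cone of Theorem* 3.6(b), *then the largest $\alpha$ for which some system* (4.1) *is $\alpha$-stable is $\gamma_p$.*

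PROOF. Suppose (4.1) is $\alpha$-stable. For $v\in U$, let $g(v)$ be the component $(x,x^*)$ of the solution. Put $k(x,x^*)=\Psi(w_0,x,x^*)$. Let $V$ be the set of $(x,x^*)$ for which $(w_0,x,x^*)\in\Omega$ and $k(x,x^*)\in U$. This is a neighborhood of the origin in $\Gamma_K$, and uniqueness shows that $g\circ k$ is the identity on $V$. So $\Gamma_K$ has a parametrization of order $\alpha$ near the origin.

In case (a), either $X$ or $X^*$ fails to have type 2, by (2.3), and we apply Theorem 3.4. In case (b), Theorem 3.6(b) gives $\alpha\le\gamma_p$, and taking the map (3.8) for $\Psi$ attains the bound. ■

If $X$ is reflexive and $\Psi$ is required to be Lipschitzian on a full neighborhood in $W\times X\times X^*$, then by [10] and [11] an uncomplemented subspace also has the property in (a). Theorem 4.1 needs neither restriction.

One might suspect that only oscillating sets such as $D$ can prevent $\Gamma_K$ from being a Lipschitzian manifold when $X$ is isomorphic to $X^*$. We close by showing that, under uniform convexity, the second-order cone already does so. The argument is different from that of §3. It uses a true homeomorphism, and applies the usual martingale variance estimate to Lipschitzian images of cubes, in the spirit of Enflo [5].

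THEOREM 4.2. *Let $Y\neq\{0\}$ and $Y^*$ be uniformly convex Banach spaces, and let $K=\{(x,s)\in Y\times\mathbf R\mid\|x\|\le s\}$. Then $\Gamma_K$ is a Lipschitzian manifold near the origin if and only if $Y$ is isomorphic to a Hilbert space.*

PROOF. Sufficiency follows from Minty's theorem. For necessity, by (2.3) it is enough to show that $E$ has type 2, where $E$ is either $Y$ or $Y^*$. We have

$$\Gamma_K=\{(x,s,y,-\sigma)\mid\|x\|\le s,\ \|y\|\le\sigma,\ \langle y,x\rangle=s\sigma\}.$$

Let $\Sigma$ be the relatively open subset on which $s>0$ and $\sigma>0$. On $\Sigma$, the vectors $e=x/s$ and $e^*=y/\sigma$ have norm 1 and satisfy $\langle e^*,e\rangle=1$. The passage to the variables $(s,\sigma,e,e^*)$ is bi-Lipschitz near each point of $\Sigma$.

Suppose an open neighborhood $V$ of the origin in $\Gamma_K$ is bi-Lipschitz homeomorphic to an open subset of a normed space. For small $\epsilon>0$, $V$ contains the points $(x,\epsilon,0,0)$ with $\|x\|\le\epsilon$, and the points $(0,0,y,-\epsilon)$ with $\|y\|\le\epsilon$. So the unit ball $B_E$ has a bi-Lipschitz embedding in that normed space. By dilation and translation it has one in every ball of that space, and hence in every nonempty open subset of $V$.

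Since $V$ meets $\Sigma$, we obtain a bi-Lipschitz embedding

$$a\mapsto(s(a),\sigma(a),e(a),e^*(a)),\qquad a\in B_E,$$

with $e(a)$ and $e^*(a)$ unit vectors whose pairing is 1. Composing with the radial retraction extends it to a map on $E$ that is Lipschitzian, say with constant $\Lambda$. Define

$$\Delta(a,a')=(s(a)-s(a'))^2+(\sigma(a)-\sigma(a'))^2+\langle e^*(a)-e^*(a'),e(a)-e(a')\rangle .$$

The last term is at least $4-\|e^*(a)+e^*(a')\|\,\|e(a)+e(a')\|$, so $\Delta\ge0$. By the uniform convexity of $Y$ and $Y^*$, there is $\eta>0$ such that

$$\Delta(a,a')\ge\eta\quad\text{whenever }a,a'\in B_E\text{ and }\|a-a'\|\ge\tfrac14. \tag{4.2}$$

Let $\xi=\sum_i\varepsilon_ix_i$ with $x_i\in E$, let $\xi'$ be an independent copy of $\xi$, and put $S=\sum_i\|x_i\|^2$. Suppose $\phi$ and $\psi$ are $\Lambda$-Lipschitzian maps from $E$ into a normed space and its dual. The martingale differences $\phi_i,\psi_i$ of $\phi(\xi),\psi(\xi)$ with respect to the signs have norm at most $\Lambda\|x_i\|$, and differences with distinct indices pair to zero in expectation. Therefore

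$$\mathbb E\langle\psi(\xi)-\psi(\xi'),\phi(\xi)-\phi(\xi')\rangle=2\sum_i\mathbb E\langle\psi_i,\phi_i\rangle\le2\Lambda^2S .$$

It follows that $\mathbb E\Delta(\xi,\xi')\le6\Lambda^2S$. The same calculation with $\phi=\psi=\|\cdot\|$ shows that the variance of $\|\xi\|$ is at most $S$.

Normalize the $x_i$ so that $\mathbb E\|\xi\|=1/2$, and suppose that $S\le1/128$. By Chebyshev's inequality, each of $\|\xi\|$ and $\|\xi'\|$ lies outside $[1/4,3/4]$ with probability at most $1/8$. By the symmetry of $\xi'$, we have $\|\xi-\xi'\|\ge\|\xi\|$ with probability at least $1/2$. Thus (4.2) applies to $(\xi,\xi')$ with probability at least $1/4$, and $\eta/4\le6\Lambda^2S$.

In all cases, then, $S\ge S_0:=\min\{1/128,\ \eta/(24\Lambda^2)\}$. Consequently

$$\mathbb E\|\xi\|^2\le\tfrac14+S\le\Big(1+\frac1{4S_0}\Big)S .$$

The resulting inequality between $\mathbb E\|\xi\|^2$ and $S$ is homogeneous, so $E$ has type 2. ■
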